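\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}_0}
\newcommand{\cP}{\mathcal{P}_0}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{When Is Time-Consistent Robust Learning Statistically Consistent?\\
An Integral Test for the Sign of a Brownian Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision-maker with the time-consistent maxmin preference of Epstein and Ji pays to observe a Brownian motion and then announces the sign of its drift. Her priors agree on the distribution of the size of the drift, which may be any distribution with bounded support and no atom at zero. They disagree symmetrically about the sign, whose lower probability is a positive nondecreasing function of the size. We give an explicit integral that decides whether her optimal test is statistically consistent. If the integral diverges, her regret vanishes with the cost of sampling. If it converges, she almost surely stops by a finite time that does not depend on the cost, and her probability of error is bounded away from zero under every prior that she holds. The second case occurs already with two equivalent priors having piecewise linear densities. When she may also bet on a fair coin and the lower probability is at most $1/4$, we determine, up to universal constants, the highest price that she would pay to continue from a tie. It follows that even a consistent test can have a worse rate of regret, under every prior, than a single competing test.
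\end{abstract}

\section{Introduction}

We study a decision-maker (DM) who must say whether an unknown parameter $\theta$ is positive or negative, or else take a default action. Before deciding, she can watch a Brownian motion with drift $\theta$, at a cost $c$ per unit of time. She holds several priors about $\theta$ and wants her choices to be both robust and time-consistent. Epstein and Ji (2022), EJ below, build a model of such a DM, solve it when $\theta$ has two possible values, and put it forward as a prescription for sequential testing. A basic requirement of any such prescription is that it find the truth when data are cheap. A Bayesian test meets this requirement under its own prior. We show that the robust time-consistent test can fail it under \emph{all} of its priors, and we determine exactly when it does so within a class of problems that extends EJ's symmetric two-point problem.

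In this class, all priors assign the same distribution $\nu$ to the size $a=|\theta|$. Apart from bounded support and the absence of an atom at zero, nothing is assumed about $\nu$. Given the size, the probability that $\theta$ is positive ranges from $m(a)$ to $1-m(a)$, where $m$ is positive and nondecreasing. Thus the direction of a small effect is at least as ambiguous as that of a large one. Define
\[
\lambda(t)=\frac{\int m(a)\,a^{2}e^{-a^{2}t/2}\,\nu(da)}{\int e^{-a^{2}t/2}\,\nu(da)} .
\]
The main result is that \emph{the optimal test is consistent as $c\to0$ if and only if $\int_0^\infty\lambda(t)\,dt=\infty$}. When the integral converges, DM's demand for data stays bounded as their price falls to zero, and her error probability stays bounded away from zero. This is a statement about her actual performance, computed under any one of her priors, and not only about her worst-case assessment of it.

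The first application is to an Ellsberg urn whose bias has a uniformly distributed size, where DM bets on which color is in the majority. Consistency is then equivalent to $\int_0 m(a)\,da/a=\infty$. It fails for $m(a)=a$, although the priors are equivalent and have piecewise linear densities. It can fail when the priors coincide outside an event of arbitrarily small probability. For the functions $m(a)=\frac14(\log(e/a))^{-p}$ with $0<p\le1$ the test is consistent. But if the default is a bet on the risky urn, symmetric optimal procedures have regret of a larger order, under every prior, than a simple multistage test.

The second application is to two composite hypotheses separated by an indifference zone, with $|\theta|$ uniform on $[\alpha,\beta]$ and $\alpha>0$. Here the error of a fixed-sample test is exponentially small in the sample size, uniformly in $\theta$. Nevertheless the robust time-consistent test is inconsistent exactly when $\int m(a)(a-\alpha)^{-2}da<\infty$.

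These results bear on the normative case for the model. In our problems all priors assign the same expected payoff to any procedure that treats the two signs symmetrically. A maxmin agent who could commit would therefore test consistently. The failure comes from enlarging the set of probability laws to secure time-consistency, and the integral test tells an analyst when this enlargement is compatible with statistical consistency.

We turn to earlier work. The maxmin model is due to Gilboa and Schmeidler (1989), and its recursive form to Epstein and Schneider (2003) and Chen and Epstein (2002). Bayesian tests for the sign of a drift are studied by Chernoff (1961), Bather (1962) and, for general priors, Ekstr\"om and Vaicenavicius (2015). The inconsistency examples of Freedman (1963) and Diaconis and Freedman (1986) concern infinite-dimensional parameters and exceptional sets of prior probability zero. Our parameter is a bounded scalar, and the failure has positive prior probability. Marinacci (2002), Marinacci and Massari (2019) and Massari and Newton (2020) give conditions under which ambiguity fades along an exogenous stream of data; see also Epstein and Schneider (2007) and Bier and Engelage (2010). In our problems the posteriors do merge along the true data stream. The difficulty is that DM chooses to end the stream. That closure under pasting can add many laws is known. Hansen and Sargent (2022) discuss its conflict with admissibility, and Ramdas et al.\ (2022) show that pasting the i.i.d.\ laws on binary sequences, which are mutually singular, produces essentially every law. Che, Li and Luo (2026) study learning under minimax regret when the data may be uninformative.

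The closest papers are EJ and Auster, Che and Mierendorff (2024). The latter study a Wald problem in which DM is time-inconsistent and anticipates her own changes of mind. Both papers have two parameter values. We take from EJ the model, and also the idea that Nature should follow the prior that is most skeptical of the leading hypothesis. With finitely many parameter values our integral always diverges, so the inconsistency cannot be seen in their setting. To our knowledge, neither it nor the criterion has appeared before.

Section 2 describes beliefs. Section 3 states the stopping problem and the two applications. Section 4 contains the general theorems, and Section 5 the proofs.

\section{Recursive utility with an ambiguous sign}

The signal is $Z_t=\theta t+B_t$, where $B$ is a standard Brownian motion independent of $\theta$. Unit variance is a normalization. We work on the space of continuous paths, with the filtration $\{\cG_t\}$ generated by $Z$. Denote by $P^\theta$ the law of $Z$ given $\theta$, and let $P^\mu=\int P^\theta\mu(d\theta)$. All laws used below are equivalent on each $\cG_t$. Equalities and inequalities between stopping times are understood up to events that are null on finite horizons.

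Let $\nu$ be a probability measure on $(0,\infty)$ with bounded support. The smallest and largest points of its support are $\alpha\ge0$ and $\beta$. For measurable $p:(0,\infty)\to[0,1]$, let $\mu^p$ be the prior under which $|\theta|$ has distribution $\nu$ and, given $|\theta|=a$, the sign is positive with probability $p(a)$. Two assumptions are maintained throughout.

\begin{description}
\item[Monotone ambiguity] The function $m:(0,\infty)\to[0,\frac12]$ is nondecreasing, and is positive $\nu$-almost everywhere.
\item[Symmetric priors] The set of priors $\cM$ is a convex set of measures $\mu^p$ with $m\le p\le1-m$. It contains $\underline\mu=\mu^{m}$ and $\overline\mu=\mu^{1-m}$, and it is invariant under $\theta\mapsto-\theta$.
\end{description}

\noindent The priors in $\cM$ are mutually equivalent. The smallest admissible set is the segment joining $\underline\mu$ and $\overline\mu$, and the largest consists of all $\mu^p$ with $m\le p\le 1-m$. None of the results depends on which set is used. EJ's specification for Ellsberg's urn is $\nu=\delta_\alpha$ and $m=(1-\epsilon)/2$.

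Each prior $\mu$ is updated by Bayes' rule to a posterior $\mu_t$, with mean $\hat\theta^\mu(t,Z_t)$. Under $P^\mu$, the signal is a Brownian motion with drift $\hat\theta^\mu(t,Z_t)$ (Liptser and Shiryaev 1977). Following EJ, the set $\cP$ of predictive priors consists of all laws under which $Z$ is a Brownian motion with a progressively measurable drift $\xi$ satisfying
\begin{equation}\label{P0}
\inf_{\mu\in\cM}\hat\theta^\mu(t,Z_t)\le\xi_t\le\sup_{\mu\in\cM}\hat\theta^\mu(t,Z_t).
\end{equation}
We speak of the drift as being chosen by Nature. The set $\cP$ contains each $P^\mu$ and is closed under pasting at stopping times. The second property makes maxmin utility over $\cP$ recursive, and hence makes DM time-consistent.

\section{Optimal learning}

\subsection{The framework and general problem}

There are three actions. DM can announce either sign, receiving $1$ if she is right and $0$ otherwise, or she can take a default payoff $u_2\in[0,\frac12]$. The value $u_2=\frac12$ represents a bet on a fair coin, and $u_2=0$ amounts to having no default. As in EJ, an action is evaluated under the least favorable current posterior. The payoff to stopping at $t$ is therefore
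\[
X_t=\max\Big\{u_2,\ \inf_{\mu\in\cM}\mu_t(\theta>0),\ \inf_{\mu\in\cM}\mu_t(\theta<0)\Big\}.
\]
Let $\Gamma$ be the set of stopping times with $\sup_{R\in\cP}E_R\tau<\infty$. DM solves
\begin{equation}\label{problem}
v(c)=\sup_{\tau\in\Gamma}J_c(\tau),\qquad J_c(\tau)=\inf_{R\in\cP}E_R[X_\tau-c\tau].
\end{equation}

A \emph{procedure} is a stopping time $\tau$ together with a $\cG_\tau$-measurable action. It is \emph{optimal} if $\tau$ attains $v(c)$ and the action attains $X_\tau$. It is \emph{symmetric} if replacing $Z$ by $-Z$ leaves $\tau$ unchanged and exchanges the two announcements. An optimal stopping time exists for each $c>0$, and can be chosen invariant under $Z\mapsto-Z$ (Lemma \ref{exist}).

We judge a procedure by its actual performance. Its \emph{error probability} $e(\theta)$ is the $P^\theta$-probability that it does not end by announcing the true sign. Its \emph{regret} under $\mu$ is the expectation, under that prior, of one minus the realized payoff plus $c\tau$. The regret is at least $\frac12\int e\,d\mu$. We say that DM's test is
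\begin{itemize}
\item \emph{consistent} if the regret tends to zero as $c\downarrow0$, uniformly over optimal procedures and over $\mu\in\cM$;
\item \emph{inconsistent} if there is $\varepsilon>0$ such that $\int e\,d\mu\ge\varepsilon$ for every $c>0$, every optimal procedure and every $\mu\in\cM$.
\end{itemize}

Consistency is easy to achieve. Let $\Phi$ be the standard normal distribution function. Sampling until time $c^{-1/2}$ and then announcing the sign of $Z$ has regret $\sqrt c+\int\Phi(-ac^{-1/4})\,\nu(da)$ under every prior, and this tends to zero. The question is whether DM chooses to do as well.

\subsection{An urn with a bias of unknown size}

An urn contains red balls in the proportion $\frac12+\theta$, and DM bets on which color is in the majority. The size of the bias is uniformly distributed, and its direction is ambiguous.

\begin{theorem}\label{urn}
Let $\nu$ be uniform on $(0,\frac12]$.

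(i) The test is consistent if $\int_0^{1/2}m(a)\,da/a=\infty$, and is inconsistent otherwise.

(ii) Let $u_2=\frac12$ and $m(a)=\frac14(\log(e/a))^{-p}$ on $(0,\frac12]$, where $0<p\le1$, so that the test is consistent. There is $c_p>0$ such that, for all small $c$, every symmetric optimal procedure has regret at least
\[
c_p\sqrt c\,\big(\log(1/c)\big)^{p/2}
\]
under every prior in $\cM$. There is another procedure whose regret is $O(\sqrt c)$ under every prior in $\cM$.
\end{theorem}

For an example of inconsistency take $m(a)=a$. Then $\underline\mu$ has density $2\theta$ on $(0,\frac12]$ and $2(1+\theta)$ on $[-\frac12,0)$, and $\overline\mu$ is its mirror image. Only the behavior of $m$ near zero matters. If $m(a)=a$ for $a\le\varepsilon$ and $m(a)=\frac12$ otherwise, then all priors coincide outside an event of probability $2\varepsilon$, and the test is still inconsistent.

Two forces produce this outcome. The first is a \emph{trap}. Near a tie, Nature can always follow the prior that doubts the leading color, which pulls the signal back to zero. A long tie suggests a small bias, whose direction is more ambiguous, and so the pull becomes harder to escape. Escapes occur at a rate comparable to $\lambda(t)$. If $\lambda$ is integrable, DM fears that a late tie will never be broken.

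The trap alone does not explain errors, because the true signal does leave the region of ties. The second force acts when red has a clear lead. The prior that favors red then gives more weight to \emph{small} positive biases than does the skeptical prior, and so predicts a \emph{lower} drift. Nature can follow it for a while, which raises the expected value of the skeptical prior's probability of blue, and can then switch to the trap. Foreseeing this, DM prefers to bet at once, however cheap the data are.

\subsection{A sequential test with an indifference zone}

Now DM tests $H_0:\theta\le-\alpha$ against $H_1:\theta\ge\alpha$, where $\alpha>0$. In the usual formulation there is no default, but the result holds for any $u_2\in[0,\frac12]$.

\begin{theorem}\label{zone}
Let $\nu$ be uniform on $[\alpha,\beta]$, where $0<\alpha<\beta$. The test is consistent if
\[
\int_\alpha^\beta\frac{m(a)}{(a-\alpha)^2}\,da=\infty,
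\]
and is inconsistent otherwise.
\end{theorem}

If $m(a)$ is proportional to $(a-\alpha)^p$, the test is consistent exactly for $p\le1$. Thus inconsistency does not require that the hypotheses be hard to distinguish. A fixed sample of length $T$ has error probability at most $\Phi(-\alpha\sqrt T)$ at every parameter value.

\section{The general theorems}

Write
\[
H(t)=\int e^{-a^2t/2}\nu(da),\qquad \nu_t(da)=\frac{e^{-a^2t/2}\nu(da)}{H(t)},\qquad \langle\varphi\rangle_t=\int\varphi\,d\nu_t .
\]
Under every prior, $\nu_t$ is the posterior distribution of the size given a \emph{tie}, $Z_t=0$. In this notation $\lambda(t)=\langle ma^2\rangle_t$.

\begin{theorem}\label{main}
Assume monotone ambiguity and symmetric priors, and let $u_2\in[0,\frac12]$.

(a) If $\int_0^\infty\lambda(t)\,dt=\infty$, then $v(c)\to1$ as $c\downarrow0$, and the test is consistent.

(b) If $\int_0^\infty\lambda(t)\,dt<\infty$, then for each $b>\alpha$ there is $t_b<\infty$ such that, for every $c>0$, every optimal stopping time satisfies
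\begin{equation}\label{cone}
\tau\le\inf\{t\ge t_b:\ |Z_t|\ge bt\}.
\end{equation}
Every optimal procedure satisfies
\begin{equation}\label{err}
e(a)+e(-a)\ge2\Phi\big(-(a+b)\sqrt{t_b}\big)\qquad\text{for all }a>0 .
\end{equation}
The test is inconsistent, and $\sup_{c>0}v(c)<1$.
\end{theorem}

The integral diverges whenever $m$ is bounded away from zero $\nu$-almost everywhere, and in particular whenever $\nu$ has an atom at $\alpha$. In case (b), therefore, $|\theta|>\alpha$ almost surely. Since $Z_t/t\to\theta$, the bound \eqref{cone} is almost surely finite for any $b\in(\alpha,|\theta|)$. It does not depend on $c$. Note also that \eqref{err} holds at every size, including sizes about whose direction the priors agree.

The second theorem concerns the demand for learning at a positive price. Let $c^*(t)$ be the supremum of the costs at which, given $Z_t=0$, some continuation is strictly better than stopping. Define
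\[
\kappa(t)=\sup_{b>0}\ b^2\,\langle m\mathbf 1_{\{a\ge b\}}\rangle_t\ \le\ \lambda(t).
\]

\begin{theorem}\label{price}
Assume in addition that $u_2=\frac12$ and $m\le\frac14$. There is a universal constant $C$ with the following properties.

(a) $\kappa(t)/48\le c^*(t)\le C\kappa(t)$ for every $t\ge0$.

(b) $v(c)\le\frac12+\int_0^\infty(C\kappa(t)-c)^+dt$.

(c) If $2C\kappa(T)\le c$, then every optimal stopping time is at most $\inf\{t\ge T:Z_t=0\}$. Every symmetric optimal procedure then satisfies $e(\theta)\ge\Phi(-|\theta|\sqrt T)$ for all $\theta\ne0$.
\end{theorem}

For $\nu=\delta_\alpha$ we have $\kappa=m\alpha^2$, which is the order of the exact threshold at which EJ's agent rejects learning. Part (a) extends that threshold to arbitrary $\nu$, up to constants. By (b), if $\lambda$ is integrable, then multiplying $m$ by a small constant makes unlimited sampling almost worthless to DM at every price. By (c), she is never more accurate than a fixed-sample test whose length is the time at which $\kappa$ falls to a constant multiple of the cost.

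\begin{remark}
The proofs use the common distribution of the size, the symmetry between signs, the monotonicity of $m$, and EJ's rule for evaluating the terminal action. We do not claim the criterion outside this class. Also, Theorem \ref{urn}(ii) gives a lower bound on the regret of optimal procedures, and we do not determine its exact order.
\end{remark}

We close with the plan of the proofs. The worst-case law is not identified, since it need not be the skeptical one that works in EJ. We use explicit submartingales instead. For Theorem \ref{main}(a), the lowest posterior odds in favor of the leading sign grow in expectation under every law in $\cP$, at a rate that can be compared with $\lambda$. For (b), we construct one submartingale for each of the two forces described in \S3.2, and join them at a stopping time. Both stay below the loss from stopping, and the first equals that loss at the start. Theorem \ref{price} follows from one further subsolution and one supersolution.

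\section{Proofs}

\subsection{Preliminaries}

We use Chebyshev's inequality repeatedly: two nondecreasing functions of $a$ have nonnegative covariance under any probability measure. It implies that $\langle\varphi\rangle_t$ is nonincreasing in $t$ whenever $\varphi$ is nondecreasing. In particular $\kappa$ and $\widehat m(t)=\langle m\rangle_t$ are nonincreasing.

Let $\cL=\partial_t+\frac12\partial_{zz}$, and define
\[
f(t,z)=\int m(a)e^{az-a^2t/2}\nu(da),\qquad g(t,z)=\int(1-m(a))e^{-az-a^2t/2}\nu(da),
\]
\[
h=f+g,\qquad \overline h(t,z)=h(t,-z),\qquad O=f/g,\qquad \ell=g/h .
\]
The operator $\cL$ annihilates $f$, $g$, $h$ and $\overline h$. The posterior means under $\underline\mu$ and $\overline\mu$ are $h_z/h$ and $\overline h_z/\overline h$. Since $m\le\frac12$, for $z\ge0$ we have
\begin{equation}\label{signs}
h\le\overline h,\qquad \overline h_z\ge0,\qquad g_z<0 .
\end{equation}

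The posterior odds of $\theta>0$ under $\mu^p$ increase with $p$, so their minimum is $O(t,Z_t)$. By symmetry the minimal odds of $\theta<0$ are $O(t,-Z_t)$. Because $O$ increases with $z$,
\begin{equation}\label{X}
X_t=\max\{u_2,\ 1-\ell(t,Y_t)\},\qquad Y=|Z| .
\end{equation}

Under any $R\in\cP$, Tanaka's formula gives $dY=\zeta_t\,dt+dW_t+dL_t$. Here $\zeta_t=\operatorname{sgn}(Z_t)\xi_t$, $W$ is a Brownian motion, and $L$ is nondecreasing and grows only when $Y=0$. If $q>0$ and $\cL q=0$, then It\^o's formula reads
\begin{equation}\label{ito}
d\frac kq(t,Y_t)=\frac{\cL k}{q}\,dt+\Big(\frac kq\Big)_z\Big[\Big(\zeta_t-\frac{q_z}{q}\Big)dt+dW_t+dL_t\Big].
\end{equation}
In each use of this formula the integrand of $dW$ is bounded up to the stopping times considered.

Two choices of drift are always available to Nature. The \emph{skeptical} drift $\zeta=h_z/h$ follows $\underline\mu$ when $Z>0$ and $\overline\mu$ when $Z<0$. The \emph{credulous} drift $\zeta=\overline h_z/\overline h$ does the opposite. The next lemma bounds all other choices.

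\begin{lemma}\label{drift}
Under every $R\in\cP$, $\zeta_t\ge(g_z/g)(t,Y_t)$.
\end{lemma}

\begin{proof}
The posterior mean under $\mu^p$ is $h^p_z/h^p$, where
\[
h^p=g+\int\big[pe^{az}-(p-m)e^{-az}\big]e^{-a^2t/2}\nu(da).
\]
For $z\ge0$ and $p\ge m$, the integral is nonnegative and nondecreasing in $z$. Hence $h^p_z/h^p\ge g_z/h^p\ge g_z/g$, because $g_z<0$. This proves the claim when $Z_t\ge0$. The other case follows by reflection.
\end{proof}

\begin{lemma}\label{exist}
For each $c>0$ there is an optimal stopping time that is invariant under $Z\mapsto-Z$.
\end{lemma}

\begin{proof}
We use the following finite-horizon result (El Karoui et al.\ 1997, \S7; Cheng and Riedel 2013). Suppose that the drift ranges over a bounded, progressively measurable interval and that the payoff is bounded and continuous. Then the maxmin stopping problem with horizon $n$ has a continuous value process $V^n$, and $\tau_n=\inf\{t:V^n_t=X_t\}$ is optimal.

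Since $V^n$ increases with $n$, the times $\tau_n$ increase to a limit $\tau_\infty$. They are invariant under reflection, because the problem is. From $J_c(\tau_n)\ge0$ we get $E_R\tau_n\le1/c$, so $\tau_\infty\in\Gamma$. For $\tau\in\Gamma$,
\[
J_c(\tau_n)\ge J_c(\tau\wedge n)\ge J_c(\tau)-\sup_R R(\tau>n),
\]
and so $J_c(\tau_n)\to v(c)$. Finally, for each $R$,
$E_R[X_{\tau_\infty}-c\tau_\infty]=\lim_n E_R[X_{\tau_n}-c\tau_n]\ge v(c)$.
\end{proof}

\begin{lemma}\label{stop}
Let $\sigma$ be a stopping time, possibly infinite. Suppose that there is a drift satisfying \eqref{P0} after $\sigma$ such that
\[
E_{R'}[X_\tau-X_{\tau\wedge\sigma}]\le\tfrac c2\,E_{R'}(\tau-\sigma)^+
\]
for every $\tau\in\Gamma$ and every $R'\in\cP$ that uses this drift after $\sigma$. Then every optimal $\tau$ satisfies $\tau\le\sigma$.
\end{lemma}

\begin{proof}
Given $R\in\cP$, let $R'$ agree with $R$ up to $\sigma$ and use the given drift afterwards. Then
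\[
E_R[X_{\tau\wedge\sigma}-c(\tau\wedge\sigma)]\ge E_{R'}[X_\tau-c\tau]+\tfrac c2E_{R'}(\tau-\sigma)^+ .
\]
Therefore $J_c(\tau\wedge\sigma)\ge J_c(\tau)+\frac c2\inf_{R}E_R(\tau-\sigma)^+$.

If $\tau\le\sigma$ fails, then for some $n$ the event $F=\{\sigma+1/n<\tau\wedge n\}\in\cG_n$ has $P^0(F)>0$. All drifts are bounded by $\beta$, so Girsanov's theorem and the Cauchy--Schwarz inequality give $R(F)\ge P^0(F)^2e^{-\beta^2n}$ for all $R\in\cP$. Thus $\tau\wedge\sigma$ is strictly better than $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{Proof of (a).} Fix $R\in\cP$. Write $\gamma=-g_z/g>0$ and
\[
dA_t=(\zeta_t+\gamma(t,Y_t))\,dt+dL_t .
\]
By Lemma \ref{drift}, $A$ is nondecreasing. Let $G_t=\log\big(g(0,0)/g(t,Y_t)\big)$. By \eqref{ito} and It\^o's formula,
\[
dO=O_z\,(dA+dW),\qquad dG=\gamma\,(dA+dW)-\tfrac12\gamma^2dt .
\]
For $z\ge0$ we have $O(t,z)\ge O(t,0)\ge\widehat m(t)$, and hence
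\[
O_z=O\,(f_z/f+\gamma)\ge\widehat m\,\gamma .
\]
Fix $K>1$ and $T<\infty$. Let $\tau_K$ be the first time that $O(t,Y_t)$ reaches $K$, and let $\tau=\tau_K\wedge T$. Since $O(0,0)\le1$, the preceding displays imply
\begin{equation}\label{K}
K\ \ge\ E_R\,O(\tau,Y_\tau)\ \ge\ E_R\int_0^\tau\widehat m(t)\,dG_t .
\end{equation}

The last integral can be bounded path by path. Let $I(t)=\log(1/H(t))$. We have $g(0,0)\ge\frac12$ and $g(t,Y_t)\le H(t)$, so $G_t\ge I(t)-\log2$, and $G_0=0$. Since $\widehat m$ is nonincreasing, integration by parts gives
\[
\int_0^\tau\widehat m\,dG=\widehat m(\tau)G_\tau-\int_0^\tau G_t\,\widehat m'(t)\,dt\ \ge\ \int_0^\tau\widehat m\,dI-\widehat m(0)\log2 .
\]
Differentiating $\widehat m$ gives $\widehat m'=\widehat m I'-\frac12\lambda$. As $\widehat m(0)\le\frac12$, it follows that
\[
\int_0^\tau\widehat m\,dG\ge\tfrac12\int_0^\tau\lambda\,dt-1 .
\]
Together with \eqref{K}, this yields
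\[
R(\tau_K>T)\le\frac{2(K+1)}{\int_0^T\lambda\,dt}\qquad\text{for every }R\in\cP .
\]

At time $\tau_K$ the payoff is at least $K/(K+1)$. Hence
\[
v(c)\ge\frac K{K+1}-\frac{2(K+1)}{\int_0^T\lambda\,dt}-cT .
\]
Letting $c\downarrow0$, then $T\to\infty$, and then $K\to\infty$ shows that $v(c)\to1$.

Finally, consider an optimal procedure and a prior $\mu\in\cM$. The posterior expected payoff of the chosen action is at least $X_\tau$, and $P^\mu\in\cP$. So the regret under $\mu$ is at most $1-v(c)$, and the test is consistent. \qed

\bigskip
\noindent\textbf{Proof of (b).} Because $\nu$ has no atom at zero, $H(t)\to0$, and so
\[
\int_0^\infty\langle a^2\rangle_t\,dt=2\lim_{t\to\infty}\log(1/H(t))=\infty .
\]
Thus $m$ is not bounded away from zero $\nu$-almost everywhere. It is nondecreasing and positive $\nu$-almost everywhere. Consequently $\nu(\{\alpha\})=0$, $m>0$ on $(\alpha,\beta]$, and $m(a)\downarrow0$ as $a\downarrow\alpha$. In particular, the support of $\nu$ accumulates at $\alpha$.

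\medskip
\noindent\emph{Step 1: the trap.} Choose $t_0$ with $\int_{t_0}^\infty\lambda\,dt\le\frac1{12}$. For $t\ge t_0$ and $z\ge0$ define
\[
\rho(t)=\frac18-\frac34\int_t^\infty\lambda\,ds,\qquad
j(t,z)=\int m(a)\,(e^{-az}-e^{-2az})\,e^{-a^2t/2}\nu(da),
\]
\[
U_1=\frac{\rho g+\frac14j}{h}.
\]
We have $\frac1{16}\le\rho\le\frac18$ and $0\le j\le g$. By \eqref{X} and $u_2\le\frac12$,
\begin{equation}\label{U1}
\tfrac1{16}\,\ell\le U_1\le\tfrac38\,\ell\le1-X .
\end{equation}

We claim that, under the skeptical drift, $U_1(t,Y_t)$ is a submartingale on $[t_0,\infty)$. The function $ma^2$ is nondecreasing and $e^{-az}$ is nonincreasing in $a$. Therefore
\[
\cL j=-\tfrac32H\langle ma^2e^{-2az}\rangle_t\ \ge\ -\tfrac32H\langle ma^2e^{-az}\rangle_t\ \ge\ -\tfrac32H\lambda\,\langle e^{-az}\rangle_t\ \ge\ -3\lambda g .
\]
Since $\rho'=\frac34\lambda$, it follows that $\cL(\rho g+\frac14j)\ge0$. At $z=0$ we have $h=H$, $j=0$, $j_z=H\langle ma\rangle_t$, and
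\[
-\ell_z=\frac{f|g_z|+gf_z}{H^2}\le\langle m\rangle_t\langle a\rangle_t+\langle ma\rangle_t\le2\langle ma\rangle_t .
\]
Thus $\partial_zU_1(t,0)\ge(\frac14-2\rho)\langle ma\rangle_t\ge0$. The claim follows from \eqref{ito} with $q=h$.

\medskip
\noindent\emph{Step 2: the likelihood ratio along rays.} Let $r=h/\overline h$. Put
\[
S(t,z)=\int e^{az-a^2t/2}\nu(da),\qquad M(t,z)=f(t,z)/S(t,z).
\]
Then $M$ is the mean of $m$ under the probability measure proportional to $e^{az-a^2t/2}\nu(da)$, and it is nondecreasing in $z$. For $z\ge0$ we have $S/2\le\overline h\le S$ and $g\le1$, so
\begin{equation}\label{r}
M\le r\le2M+2/S .
\end{equation}
Let $x>\alpha$ belong to the support of $\nu$, and take $z=xt$. The measure just mentioned is then proportional to $e^{-(a-x)^2t/2}\nu(da)$, and it concentrates at $x$ as $t\to\infty$. Hence all limit points of $M(t,xt)$ lie in $[m(x-),m(x+)]$, where $m(x-)>0$. Moreover, $S(t,xt)=e^{x^2t/2-o(t)}\to\infty$.

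Fix $b>\alpha$. Choose a support point $x\in(\alpha,b)$, and set
\[
r_1=m(x-)/2,\qquad r_2=r_1/32 .
\]
Next choose a support point $\delta\in(\alpha,x)$ with $2m(\delta+)<r_2$. By \eqref{r} and the limits above, there is $t_b\ge t_0$, with $t_b>0$, such that for all $t\ge t_b$,
\begin{equation}\label{rays}
r(t,z)\ge r_1\ \text{ if }z\ge bt,\qquad r(t,\delta t)<r_2,\qquad \ell(t,z)\le\tfrac12\ \text{ if }z\ge\delta t .
\end{equation}
For the last inequality, note that $f(t,\delta t)\to\infty$, that $g\le1$, and that $\ell$ decreases in $z$.

Define
\[
\mathcal D=\{(t,z):\ t\ge t_b,\ z>\delta t,\ r(t,z)>r_2\}.
\]
We claim that $r_z>0$ on $\mathcal D$. The argument is an instance of the variation diminishing property of exponential kernels (Karlin 1968). Fix $(t,z^*)\in\mathcal D$ and let $K=r(t,z^*)$, which lies in $(r_2,1]$ by \eqref{signs}. Consider
\[
D(z)=h-K\overline h=\int\Big\{[m-K(1-m)]e^{az}+[1-m-Km]e^{-az}\Big\}e^{-a^2t/2}\nu(da).
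\]
The second bracket is nonnegative. The first is nondecreasing in $a$, so there is $a_K\in[0,\beta]$ such that, on $(0,\beta]$, it is nonpositive below $a_K$ and nonnegative above $a_K$. Inspecting the integrand shows that $e^{-a_Kz}D'(z)$ is nondecreasing in $z$. By \eqref{rays}, $D(\delta t)<0=D(z^*)$. So $D'$ is positive somewhere in $(\delta t,z^*)$, and therefore also at $z^*$. Since $r_z(t,z^*)=D'(z^*)/\overline h(t,z^*)$, the claim follows.

\medskip
\noindent\emph{Step 3: eroding a lead.} Let $\Psi(y)=1/y$ for $y\ge r_1$, and continue $\Psi$ to $(0,r_1]$ by its tangent line, $\Psi(y)=(2-y/r_1)/r_1$. Then $\Psi$ is positive, decreasing and convex. Its derivative is Lipschitz, so It\^o's formula applies to it. Also $y\Psi(y)\le\min\{1,2y/r_1\}$. Define
\[
U_2=\frac{g\,\Psi(r)}{\overline h}=\ell\; r\,\Psi(r).
\]
By \eqref{X}, \eqref{U1} and \eqref{rays}, the following hold on the closure of $\mathcal D$:
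\begin{equation}\label{U2}
U_2\le\ell=1-X;\qquad U_2=1-X\ \text{ if }r\ge r_1;\qquad U_2\le\tfrac1{16}\ell\le U_1\ \text{ if }r=r_2 .
\end{equation}

From $\cL(r\overline h)=0$ we get $\cL r=-r_z\overline h_z/\overline h$. Hence
\[
\cL\big(g\Psi(r)\big)=\tfrac12\,g\,\Psi''(r)\,r_z^2+\Psi'(r)\,r_z\Big(g_z-g\,\frac{\overline h_z}{\overline h}\Big).
\]
On $\mathcal D$ both terms are nonnegative, by Step 2 and \eqref{signs}. Apply \eqref{ito} with $q=\overline h$, noting that $L$ is constant while $(t,Y_t)\in\mathcal D$. It follows that, under the credulous drift, $U_2(t,Y_t)$ is a submartingale until $(t,Y_t)$ leaves $\mathcal D$.

\medskip
\noindent\emph{Step 4: joining the two strategies.} Let $\sigma$ be the right side of \eqref{cone}. On $\{\sigma<\infty\}$, \eqref{rays} shows that $(\sigma,Y_\sigma)\in\mathcal D$ and that $r\ge r_1$ there. Let $\sigma'$ be the first later time at which $r(t,Y_t)=r_2$. Because $r<r_2$ on the ray $z=\delta t$, the process remains in $\mathcal D$ during $[\sigma,\sigma')$.

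Let Nature use the credulous drift on $[\sigma,\sigma')$ and the skeptical drift from $\sigma'$ on. Take $\tau\in\Gamma$. On $\{\tau\ge\sigma\}$, writing $U_i(s)$ for $U_i(s,Y_s)$, we have
\begin{align*}
E[1-X_\tau\mid\cG_\sigma]
&\ge E\big[U_2(\tau)\mathbf 1_{\{\tau<\sigma'\}}+U_1(\tau)\mathbf 1_{\{\tau\ge\sigma'\}}\mid\cG_\sigma\big]\\
&\ge E\big[U_2(\tau)\mathbf 1_{\{\tau<\sigma'\}}+U_1(\sigma')\mathbf 1_{\{\tau\ge\sigma'\}}\mid\cG_\sigma\big]\\
&\ge E\big[U_2(\tau\wedge\sigma')\mid\cG_\sigma\big]\\
&\ge U_2(\sigma)=1-X_\sigma .
\end{align*}
The four inequalities use, in order, \eqref{U1} together with \eqref{U2}, Step 1, \eqref{U2}, and Step 3. Optional stopping applies because $U_1$ and $U_2$ are bounded. Thus the hypothesis of Lemma \ref{stop} holds for every $c>0$, which proves \eqref{cone}.

\medskip
\noindent\emph{Step 5: errors.} On the event $F=\{|Z_{t_b}|\ge bt_b\}$, an optimal procedure has acted by time $t_b$. Each action is an error under at least one of the parameter values $a$ and $-a$. Restricting both laws to $\cG_{t_b}$, we obtain
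\[
e(a)+e(-a)\ge\int_F\min\{dP^a,dP^{-a}\}=2\Phi\big(-(a+b)\sqrt{t_b}\big).
\]
This is \eqref{err}. Every prior in $\cM$ gives each sign conditional probability at least $m(a)$, so
\[
\int e\,d\mu\ge2\widehat m(0)\,\Phi\big(-(\beta+b)\sqrt{t_b}\big)>0 .
\]
The right side does not depend on $c$ or $\mu$, so the test is inconsistent. As shown in the proof of (a), $1-v(c)$ is at least the regret of an optimal procedure. Hence $\sup_cv(c)<1$. \qed

\subsection{Proof of Theorem \ref{price}}

Given $Z_t=0$, the posteriors are the priors $\mu^p$ with $\nu$ replaced by $\nu_t$. At a tie, $X=\frac12$.

\medskip
\noindent\textbf{Lower bound in (a).} By the preceding remark it suffices to take $t=0$. Fix $b>0$ such that $w=\int_{\{a\ge b\}}m\,d\nu$ is positive. Define $f^b$ as $f$, but with the integral restricted to $a\ge b$, and let $Q=f^b/g\le O$. Then $\partial_z\log Q\ge b$ and $w\le Q(0,0)\le\frac13$.

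Let $\tau$ be the time at which $Q(t,Y_t)$ leaves $(w/2,3)$. We use a function of the kind that solves the classical Wald problem (Peskir and Shiryaev 2006, Ch.~6):
\[
\phi(y)=\frac w{24}\Big[\frac{2y}w-1-\log\frac{2y}w\Big].
\]
On $[w/2,3]$ it is nondecreasing, with $\phi(w/2)=0$, $\phi(3)\le\frac14$ and $y^2\phi''(y)=w/24$.

Under any $R\in\cP$, formula \eqref{ito} gives $dQ=Q_z(dA+dW)$, where $A$ is the nondecreasing process from the proof of Theorem \ref{main}(a). It\^o's formula then gives, for every $T$,
\[
\tfrac14\ge E_R\,\phi\big(Q(\tau\wedge T,Y_{\tau\wedge T})\big)\ge\phi(w)+\frac{wb^2}{48}\,E_R(\tau\wedge T).
\]
So $\tau\in\Gamma$. If $Q=3$ at time $\tau$, then $X_\tau\ge\frac34$, and in any case $X_\tau\ge\frac12$. Thus $X_\tau-\frac12\ge\phi(Q(\tau,Y_\tau))$. Letting $T\to\infty$, we find that $J_c(\tau)\ge\frac12+\phi(w)>\frac12$ whenever $c\le wb^2/48$. Taking the supremum over $b$ gives $c^*(0)\ge\kappa(0)/48$.

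\medskip
\noindent\textbf{A supersolution.} Fix a continuous function $\chi$ with values in $[0,1]$ that vanishes outside $[\frac14,\frac12]$ and is not identically zero. Let
\[
\psi(x)=\int_0^x\sinh(x-y)\chi(y)\,dy,\qquad n(t,z)=\int m(a)\,\psi(az)\,e^{-a^2t/2}\nu(da).
\]
Then $\psi''-\psi=\chi$, $\psi(0)=\psi'(0)=0$, and $0\le\psi,\psi'\le e^x$. Since $\frac12\log3>\frac12$, there is a universal $c_1>0$ such that $\psi(x)\ge c_1e^x$ for $x\ge\frac12\log3$. Because $m\le\frac14$,
\[
me^x-(1-m)e^{-x}\le m(e^x-3e^{-x})\le m\,\psi(x)/c_1\qquad\text{for all }x\ge0 .
\]
Therefore
\begin{equation}\label{major}
X-\frac12=\frac{(f-g)^+}{2h}\le\frac{n}{2c_1h}.
\end{equation}
The function $n/h$ is bounded, and it vanishes at $z=0$ together with its $z$-derivative.

We next bound $\cL n/h$. We have $\cL n=\frac12H\langle ma^2\chi(az)\rangle_t$. For $z>0$ put $b=1/(2z)$. Then $\chi(az)=0$ unless $b/2\le a\le b$, and $h\ge g\ge\frac34e^{-1/2}H\,\nu_t((0,b])$. So either $\cL n=0$, or
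\[
\frac{\cL n}{h}\le\frac{2b^2\,\langle m\mathbf 1_{[b/2,b]}\rangle_t}{\nu_t((0,b])}.
\]
If $\nu_t((0,b])\ge\frac12$, the right side is at most $16\kappa(t)$. Otherwise, by monotonicity of $m$, it is at most
\[
2b^2m(b)\le4b^2\langle m\mathbf 1_{\{a>b\}}\rangle_t\le4\kappa(t).
\]
Thus $\cL n/h\le16\kappa(t)$ everywhere.

Put $C=8/c_1$. Let $\sigma$ be a stopping time at which there is a tie, and let Nature use the skeptical drift after $\sigma$. By \eqref{ito} with $q=h$ and by \eqref{major}, for every $\tau\in\Gamma$,
\begin{equation}\label{gain}
E[X_\tau-X_\sigma\mid\cG_\sigma]\le C\,E\Big[\int_\sigma^\tau\kappa(s)\,ds\ \Big|\ \cG_\sigma\Big]\qquad\text{on }\{\tau\ge\sigma\}.
\end{equation}

\medskip
\noindent\textbf{Completion.} Since $\kappa$ is nonincreasing, \eqref{gain} gives the upper bound in (a). Taking $\sigma=0$ gives (b).

For (c), let $\sigma=\inf\{t\ge T:Z_t=0\}$. By \eqref{gain} and Lemma \ref{stop}, every optimal $\tau$ is at most $\sigma$. The likelihood ratio of $P^a$ to $P^{-a}$ at time $t$ is $e^{2aZ_t}$. So these laws agree on $\cG_\sigma$-measurable subsets of $\{\sigma<\infty\}$, and
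\[
e(a)+e(-a)\ge P^a(\sigma<\infty)=P^a(Z_T\le0)+E^a\big[e^{-2aZ_T};Z_T>0\big]=2\Phi(-a\sqrt T).
\]
(For $T=0$ the two ends of this display are compared directly, since then $\sigma=0$.) For a symmetric procedure $e(a)=e(-a)$, which completes the proof. \qed

\subsection{Proofs for the applications}

We write $\asymp$ for equality up to positive constant factors. By Tonelli's theorem,
\[
\int_0^\infty\lambda\,dt=\int m(a)\,\omega(a)\,\nu(da),\qquad \omega(a)=a^2\int_0^\infty\frac{e^{-a^2t/2}}{H(t)}\,dt .
\]

\noindent\textbf{Proof of Theorem \ref{urn}.} (i) Here $H(t)\asymp(1+t)^{-1/2}$, so $\omega(a)\asymp1/a$. Apply Theorem \ref{main}.

(ii) Split the integral defining $\lambda(t)$ at $a=t^{-1/4}$. For large $t$, and constants depending only on $p$, this gives
\[
\kappa(t)\le\lambda(t)\le C_1\sqrt t\,\big[m(t^{-1/4})\,t^{-3/2}+e^{-\sqrt t/2}\big]\le\frac{C_2}{t(\log t)^p}.
\]
For small $c$, Theorem \ref{price}(c) therefore applies with $T=C_3\,c^{-1}(\log(1/c))^{-p}$. Under every prior, the regret of a symmetric optimal procedure is at least
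\[
\tfrac12\int\Phi(-a\sqrt T)\,\nu(da)\asymp T^{-1/2},
\]
which is the asserted bound.

For the competing procedure we use a boundary of the familiar form $\sqrt{t\log(1/ct)}$; see Lai (1988). Let $s_i=2^{-i}/c$ for $i=0,\dots,k$, where $k$ is chosen so that $1\le s_k<2$. Stop at the earliest of these times at which $|Z_{s_i}|\ge2\sqrt{is_i}$, and announce the sign of $Z$. This happens at $s_0$ at the latest. The procedure is symmetric, so its regret is the same under every prior.

Since $\Phi(-x-y)\le e^{-x^2/2-y^2/2}$ for $x,y\ge0$, the average error probability is at most
\[
\sum_{i=0}^k\int\Phi\big(-a\sqrt{s_i}-2\sqrt i\big)\,\nu(da)\le C_4\sum_{i=0}^ks_i^{-1/2}e^{-2i}=O(\sqrt c).
\]
Also $\int P^a(|Z_t|<x)\,\nu(da)\le4x/t$, and $s_{i-1}-s_i=s_i$. So the expected sample length is at most
\[
2+\sum_{i=1}^k8\sqrt{is_i}=O(c^{-1/2}).
\]
The regret is therefore $O(\sqrt c)$. \qed

\medskip
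\noindent\textbf{Proof of Theorem \ref{zone}.} Here $H(t)\asymp e^{-\alpha^2t/2}(1+t)^{-1}$. Hence
\[
\omega(a)\asymp\int_0^\infty(1+t)\,e^{-(a^2-\alpha^2)t/2}\,dt\asymp(a-\alpha)^{-2}.
\]
Apply Theorem \ref{main}. \qed

\section*{References}

\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Auster, S., Y.-K. Che and K. Mierendorff (2024). Prolonged learning and hasty stopping: the Wald problem with ambiguity. \emph{American Economic Review} 114.

Bather, J. A. (1962). Bayes procedures for deciding the sign of a normal mean. \emph{Proceedings of the Cambridge Philosophical Society} 58.

Bier, M. and D. Engelage (2010). Merging of opinions under uncertainty. Institute of Mathematical Economics Working Paper 433, Bielefeld.

Che, Y.-K., L. Li and T. Luo (2026). Learning against Nature: minimax regret and the price of robustness. arXiv:2602.15246.

Chen, Z. and L. G. Epstein (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70.

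Cheng, X. and F. Riedel (2013). Optimal stopping under ambiguity in continuous time. \emph{Mathematics and Financial Economics} 7.

Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. \emph{Proceedings of the Fourth Berkeley Symposium}, Vol.~1.

Diaconis, P. and D. Freedman (1986). On the consistency of Bayes estimates. \emph{Annals of Statistics} 14.

Ekstr\"om, E. and J. Vaicenavicius (2015). Bayesian sequential testing of the drift of a Brownian motion. \emph{ESAIM: Probability and Statistics} 19.

El Karoui, N., C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez (1997). Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Annals of Probability} 25.

Epstein, L. G. and S. Ji (2022). Optimal learning under robustness and time-consistency. \emph{Operations Research} 70. First version on arXiv, August 2017.

Epstein, L. G. and M. Schneider (2003). Recursive multiple-priors. \emph{Journal of Economic Theory} 113.

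Epstein, L. G. and M. Schneider (2007). Learning under ambiguity. \emph{Review of Economic Studies} 74.

Freedman, D. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. \emph{Annals of Mathematical Statistics} 34.

Gilboa, I. and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18.

Hansen, L. P. and T. J. Sargent (2022). Structured ambiguity and model misspecification. \emph{Journal of Economic Theory} 199.

Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

Lai, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. \emph{Annals of Statistics} 16.

Liptser, R. S. and A. N. Shiryaev (1977). \emph{Statistics of Random Processes I}. Springer.

Marinacci, M. (2002). Learning from ambiguous urns. \emph{Statistical Papers} 43.

Marinacci, M. and F. Massari (2019). Learning from ambiguous and misspecified models. \emph{Journal of Mathematical Economics} 84.

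Massari, F. and J. Newton (2020). When does ambiguity fade away? \emph{Economics Letters} 194.

Peskir, G. and A. N. Shiryaev (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

Ramdas, A., J. Ruf, M. Larsson and W. Koolen (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. \emph{International Journal of Approximate Reasoning} 141.

\end{document}
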